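\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[AEPG up to the boundary]{Adaptive Preconditioned Gradient Descent with Energy: Sharp Rates up to the Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known convergence rates of adaptive preconditioned gradient descent with energy (AEPG) require an upper bound on the metric and assume that the iterates are feasible. For Hessian-Riemannian metrics this excludes minimizers on the boundary. We remove both hypotheses for two classes of metrics. On any polytope with the entropy metric, we prove the mirror descent rate $O(1/k)$ for smooth convex objectives, together with convergence of the iterates. Neither nondegeneracy nor strict complementarity is needed. We also find the sharp exponents for all power kernels, and faster rates under growth conditions. On convex sets with a $\nu$-self-concordant barrier we prove an explicit $O(\nu\log k/k)$ bound and show that the logarithm is necessary. The results also hold for Hessian-Riemannian gradient descent with a constant step size.
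\end{abstract}

\maketitle

\section{Introduction}

We study an explicit, energy-adaptive method for the constrained problem
\begin{equation}\label{minp}
\min_{\theta\in\Theta}L(\theta),
\end{equation}
where $\Theta\subset\R^n$ is closed and convex and $L$ is smooth. Let $l=\sqrt{L+c}$, with $c$ so large that $\inf_\Theta L+c>0$. The AEPG method of Liu, Nurbekyan, Tian and Yang \cite{LNTY} is
\begin{equation}\label{aepg}
v_k=T_k\nabla l(\theta_k),\qquad
r_{k+1}=\frac{r_k}{1+2\eta\|v_k\|^2},\qquad
\theta_{k+1}=\theta_k-2\eta r_{k+1}v_k ,
\end{equation}
with base step size $\eta>0$ and initial energy $r_0>0$. Its principal instance is $T_k=G(\theta_k)^{-1}$, where $G=\nabla^2h$ and $h$ is a convex function whose gradient blows up on $\partial\Theta$. A projection is added when there are linear equality constraints. Without the energy variable, this is Hessian-Riemannian gradient descent (HRGD).

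The main results of \cite{LNTY}, Theorems 2.6 and 2.10, assume that the iterates remain feasible and that
\begin{equation}\label{ell}
\lambda_1I\preceq G(\theta_k)\preceq\lambda_nI\qquad\text{for all }k.
\end{equation}
Every rate in these theorems involves $\lambda_n$. For convex $L$ with a minimizer $\theta^*$, the stated bound is
\begin{equation}\label{old}
L(\theta_k)-L(\theta^*)\le\frac{2l(\theta_0)\,\lambda_n\|\theta_0-\theta^*\|^2}{\eta k r_k}.
\end{equation}
However, a Hessian-Riemannian metric enforces an inequality constraint by becoming infinite on the boundary. If the iterates approach a boundary minimizer, no finite $\lambda_n$ exists. So we ask:

\begin{center}
{\sl Does AEPG with a fixed base step size stay feasible, and how fast does it converge, when the minimizer may lie on the boundary?}
\end{center}

We answer this in two settings: polyhedra with a power kernel, which includes the entropy and the logarithmic barrier, and general convex sets with a self-concordant barrier. The algorithm is unchanged. We keep the step size conditions of \cite{LNTY} and add one upper bound on $\eta$.

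\subsection{Contributions}
The results are collected in Theorem \ref{main}.
\begin{enumerate}[leftmargin=*]
\item {\bf Feasibility and Stationarity.} The iterates stay strictly feasible without a line search, and the energy stays away from zero. If the iterates converge, their limit is a stationary point of \eqref{minp}, even for nonconvex $L$.
\item {\bf Rates on Polyhedra.} For the kernel $K''(s)=s^{-p}$ with $1\le p<2$, we prove \eqref{old} with $2\lambda_n\|\theta_0-\theta^*\|^2$ replaced by $\max\{1,2D_h(\theta^*,\theta_0)\}$. The Bregman divergence $D_h$ is finite at boundary minimizers. We also prove convergence of the iterates, faster rates under growth conditions, and the rate $O(k^{-1/(p-1)})$ for $p\ge2$.
\item {\bf Rates on General Convex Sets.} For a $\nu$-self-concordant barrier we prove an $O(\nu\log k/k)$ bound with explicit constants. This covers ellipsoidal and semidefinite constraints.
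\item {\bf Sharpness.} Examples attain the exponents and the logarithmic factor. Another shows that with the entropy kernel on a disc, feasibility can fail for every small step size.
\end{enumerate}

\subsection{Review of Related Literature}
The energy update comes from the AEGD method of Liu and Tian \cite{LT}. Feng and Liu \cite{FL} recently extended it to energies other than the square root.

The continuous Hessian-Riemannian flow satisfies $L(\theta(t))-L^*\le D_h(\theta^*,\theta_0)/t$ for convex $L$ \cite{ABB}. Mirror descent inherits this bound \cite{BBT,LFN}, but each of its steps is a nonlinear convex program. For logarithmic barriers, De Marchi, Malitsky and Taylor \cite{DMT} showed that mirror descent has the tight rate $O(\log k/k)$. The quantity $\nabla h(\theta)^\top(\theta-\theta^*)$ that we track in Section \ref{sec:B} is also central to their analysis. Kernel-dependent exponents appear for flows in \cite{MM,MCM} and for Bregman proximal methods in \cite{AIMM}.

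AEPG and HRGD are forward Euler schemes and need one linear solve per step. Less is known about them. Tseng, Bomze and Schachinger \cite{TBS} and Bomze, Mertikopoulos, Schachinger and Staudigl \cite{BMSS} treat polyhedra with a line search. Their convergence theory uses a nondegeneracy condition, and their rates concern quadratic objectives, which may be nonconvex. On the simplex, Chok and Vasil \cite[Theorem 9]{CV} obtain the mirror descent bound if, at each iterate, the largest squared reduced gradient is controlled by the weighted mean of these squares. That condition fails near a minimizer with a nonzero multiplier for an inequality constraint. On the orthant, \cite[Section 5.2]{Geo} proves a global convex rate for a geodesic step by combining the optimality conditions with smoothness. We use the same combination in \eqref{coco}. For self-concordant barriers, Hazan and Megiddo \cite{HM} analyze the Euler step in the online setting and obtain regret $O(\sqrt{k\log k})$.

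To our knowledge, the rates below are new for HRGD as well as for AEPG. The main new argument is Proposition \ref{key}, which controls the discretization error near degenerate faces, uniformly in the objective and the starting point.

\subsection{Notation}
The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, $\|z\|_A^2=z^\top Az$, and $[m]=\{1,\dots,m\}$. We write $L^*=\min_\Theta L$, $l^*=\sqrt{L^*+c}$, $S$ for the set of minimizers, and
\[
g_k=\nabla L(\theta_k),\qquad G_k=G(\theta_k),\qquad w_k=L(\theta_k)-L^*.
\]
The Bregman divergence is $D_h(\xi,\theta)=h(\xi)-h(\theta)-\nabla h(\theta)^\top(\xi-\theta)$.

\subsection{Organization}
Section \ref{sec:main} contains the assumptions and the main theorem. Sections \ref{sec:P} and \ref{sec:B} treat the two classes of metrics. Section \ref{sec:ex} gives the examples, and Section \ref{sec:dis} discusses what remains open. The proofs of the asymptotic rates are in Appendix \ref{app}.

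\section{AEPG with singular metrics and theoretical results}\label{sec:main}

\subsection{Assumptions}
The set $\Theta$ is closed and convex, has nonempty interior, and contains no line. The function $L$ is $C^2$ near $\Theta$, with $\|\nabla^2L\|\le\alpha$ on $\Theta$ for some $\alpha>0$. We take $\theta_0\in\inte\Theta$ and assume that
\[
\Omega=\{\theta\in\Theta: L(\theta)\le L(\theta_0)\}
\]
is bounded. In \eqref{aepg} we use $T_k=G_k^{-1}$, where $G=\nabla^2h$ and $h$ belongs to one of two classes.
\begin{itemize}[leftmargin=2.5em]
\item[(P)] $\Theta=\{\theta: U_i(\theta)\ge0,\ i\in[m]\}$, where $U_i$ is affine with gradient $a_i\neq0$, and $h=\sum_iK(U_i)$ with $K''(s)=s^{-p}$, $p\ge1$. We take $K(s)=s\ln s-s$ for $p=1$, $K(s)=-\ln s$ for $p=2$, and $K(s)=\frac{s^{2-p}}{(1-p)(2-p)}$ otherwise.
\item[(B)] $h$ is a $\nu$-self-concordant barrier for $\Theta$, with $\nu\ge1$. That is, $h\in C^3(\inte\Theta)$ is convex, tends to $+\infty$ at $\partial\Theta$, and satisfies $|\nabla^3h[z,z,z]|\le2\|z\|_G^3$ and $(\nabla h^\top z)^2\le\nu\|z\|_G^2$ for all $z$.
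\end{itemize}
Class (P) follows the construction in \cite[Appendix B]{LNTY}. For $p=2$ it lies in class (B), with $\nu=m$.

Fix $\lambda_1>0$ with $G\succeq\lambda_1I$ on $\Omega\cap\inte\Theta$. Such a number exists. In class (P), the $a_i$ span $\R^n$ and the $U_i$ are bounded on $\Omega$. In class (B), the unit ball of $G(\theta)$ centered at $\theta$ lies in $\Theta$, which contains no line.

In class (P), let $Q$ be the intersection of $\Theta$ with a closed cube whose interior contains $\Omega$ and the vertices of $\Theta$. If $\Theta$ is bounded, then $Q=\Theta$. Put $\Lambda=\max\{\alpha,\max_Q\|\nabla L\|\}$.

\begin{remark}[Equality constraints]
Suppose that $B\theta=b$ is also imposed and that $\theta_0$ satisfies it. The projected preconditioner of \cite{LNTY} produces the unique $v_k\in\ker B$ with $z^\top G_kv_k=z^\top\nabla l(\theta_k)$ for all $z\in\ker B$. In orthonormal coordinates on $\{B\theta=b\}$, this is \eqref{aepg} for the restrictions of $L$ and $h$. Both classes are preserved by restriction, once constant $U_i$ are dropped. Our results therefore cover equality constraints.
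\end{remark}

\subsection{Descent and energy}
The scheme \eqref{aepg} can be written as
\begin{equation}\label{rec}
\theta_{k+1}=\theta_k-\eta_kG_k^{-1}g_k,\qquad
\eta_k=\frac{\eta r_{k+1}}{l(\theta_k)}\le\bar\eta:=\frac{\eta r_0}{l^*}.
\end{equation}
We set $t_k=\sum_{j<k}\eta_j$. The conditions $\eta\le\eta_0$ and $\eta<\eta_s$ of \cite{LNTY} read
\begin{equation}\label{step}
\bar\eta\le\frac{\lambda_1}{\alpha},\qquad
\underline r:=r_0-\frac{l(\theta_0)-l^*}{\lambda_1}-\frac{\alpha\eta r_0^2}{4l^*\lambda_1}>0 .
\end{equation}
They hold for all small $\eta$ once $\lambda_1r_0>l(\theta_0)-l^*$. The next lemma is essentially \cite[Lemma 2.2 and Theorem 2.5]{LNTY}. We include the proof because we need it on finite time intervals. The only property of $G$ it uses is the lower bound $\lambda_1$.

\begin{lemma}\label{energy}
Assume \eqref{step}. If $\theta_0,\dots,\theta_k\in\inte\Theta$, then these points lie in $\Omega$, $r_k\ge\underline r$, and for $j<k$,
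\begin{equation}\label{desc}
w_j-w_{j+1}\ge\frac{\eta_j}{2}\|g_j\|^2_{G_j^{-1}},\qquad
\eta_j\ge\frac{\eta r_k}{l(\theta_0)}\ge\underline\eta:=\frac{\eta\underline r}{l(\theta_0)} .
\end{equation}
\end{lemma}

\begin{proof}
Suppose $\theta_j\in\Omega$ with $j<k$, and let $d_j=\theta_{j+1}-\theta_j$. Smoothness gives
\[
w_{j+1}-w_j\le-\eta_j\|g_j\|^2_{G_j^{-1}}+\tfrac\alpha2\|d_j\|^2 .
\]
Since $\lambda_1\|d_j\|^2\le\eta_j^2\|g_j\|^2_{G_j^{-1}}$, the first inequality in \eqref{desc} follows, and $\theta_{j+1}\in\Omega$. From $r_j-r_{j+1}=2\eta r_{j+1}\|v_j\|^2$ we get
\[
\eta_j\|g_j\|^2_{G_j^{-1}}\ge2\lambda_1l(\theta_j)(r_j-r_{j+1}),\qquad
\|d_j\|^2\le\eta(r_j^2-r_{j+1}^2).
\]
By concavity of the square root,
\[
l(\theta_{j+1})-l(\theta_j)\le\frac{w_{j+1}-w_j}{2l(\theta_j)}
\le-\lambda_1(r_j-r_{j+1})+\frac{\alpha\eta}{4l^*}(r_j^2-r_{j+1}^2).
\]
Summing over $j<k$ gives $r_k\ge\underline r$. The bound on $\eta_j$ holds because $r_j$ and $l(\theta_j)$ are nonincreasing.
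\end{proof}

\subsection{Convergence rates}

\begin{theorem}\label{main}
Assume \eqref{step} and
\begin{equation}\label{step2}
\bar\eta\Lambda\le\gamma\quad\text{in class {\rm(P)}},\qquad
\bar\eta w_0\le\tfrac18\quad\text{in class {\rm(B)}},
\end{equation}
where $\gamma>0$ is a sufficiently small constant that depends only on $(U_i)$, $p$ and $Q$. Then AEPG has the following properties.
\begin{itemize}[leftmargin=2em]
\item[(1)] {\bf Feasibility and Energy.} For all $k$, $\theta_k\in\inte\Theta$, $w_{k+1}\le w_k$, $r_k\ge\underline r$, and
\[
t_k\ge\eta kr_k/l(\theta_0)\ge\underline\eta k .
\]
\item[(2)] {\bf General Objectives.} For $k\ge1$, $\min_{j<k}\|g_j\|^2_{G_j^{-1}}\le2w_0/t_k$. If $\theta_k\to\bar\theta$, then $\nabla L(\bar\theta)^\top(\xi-\bar\theta)\ge0$ for all $\xi\in\Theta$.
\item[(3)] {\bf Convex Objectives.} Let $L$ be convex on $\Theta$, $\theta^*\in S$ and $k\ge1$.
\begin{itemize}
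\item[(i)] In class {\rm(P)} with $1\le p<2$,
\begin{equation}\label{rateP}
w_k\le\frac{\max\{1,\,2D_h(\theta^*,\theta_0)\}}{t_k}.
\end{equation}
Moreover, $w_k=o(1/k)$ and $\theta_k$ converges to a point of $S$.
\item[(ii)] In class {\rm(P)} with $p\ge2$, $w_k=O(k^{-1/(p-1)})$.
\item[(iii)] In class {\rm(B)},
\begin{equation}\label{rateB}
w_k\le\frac{2}{t_k}\Big(\nabla h(\theta_0)^\top(\theta_0-\theta^*)+5\nu+\nu\ln\big(22+k/\nu\big)\Big).
\end{equation}
\end{itemize}
\item[(4)] {\bf Growth Conditions.} In class {\rm(P)} with $1\le p<2$, let $L$ be convex with
\[
L(\theta)-L^*\ge\mu\dist(\theta,S)^q\quad\text{on }\Omega,\qquad \mu>0,\ q\ge1 .
\]
If $p+q>2$, then $w_k=O(k^{-q/(p+q-2)})$. If $p=q=1$, then $w_k$ decays geometrically. It also decays geometrically if $p=1$, $q=2$, and some $\theta^*\in S$ satisfies strict complementarity: $\nabla L(\theta^*)=\sum_{i:U_i(\theta^*)=0}y_ia_i$ with all $y_i>0$.
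\end{itemize}
\end{theorem}

\begin{proof}
Sections \ref{sec:P} and \ref{sec:B} show that $\theta_k\in\Omega\cap\inte\Theta$ implies $\theta_{k+1}\in\inte\Theta$. Part (1) then follows from Lemma \ref{energy} by induction, and summing \eqref{desc} gives the first claim of (2).

The other claims rest on upper bounds for
\[
E_k(\xi)=\sum_{j<k}\eta_j\,g_j^\top(\theta_j-\xi),\qquad\xi\in\Theta,
\]
through the two observations
\begin{align}
L\text{ convex}\quad&\Longrightarrow\quad t_kw_k\le\sum_{j<k}\eta_jw_j\le E_k(\xi)+t_k\big(L(\xi)-L^*\big),\label{E1}\\
\theta_k\to\bar\theta\quad&\Longrightarrow\quad E_k(\xi)/t_k\to\nabla L(\bar\theta)^\top(\bar\theta-\xi).\label{E2}
\end{align}
Section \ref{sec:P} proves \eqref{rateP} and stationarity for $p<2$. Section \ref{sec:B} proves \eqref{rateB} and stationarity in class (B). The remaining statements are proved in Appendix \ref{app}.
\end{proof}

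\begin{remark}
If $G\preceq\lambda_nI$ on the segment from $\theta_0$ to $\theta^*$, then $2D_h(\theta^*,\theta_0)\le\lambda_n\|\theta_0-\theta^*\|^2$. So \eqref{rateP} has the form of \eqref{old}, apart from the maximum with $1$, and it stays finite when $\lambda_n=\infty$. On a polytope, $\gamma$ depends neither on $L$ nor on $\theta_0$. The implied constants in (3)(ii) and (4) may depend on both, and on $\underline\eta$.
\end{remark}

\begin{remark}
The proofs below use only \eqref{rec}, the descent inequality, and $\underline\eta\le\eta_k\le\bar\eta$. All conclusions that do not mention $r_k$ therefore hold for HRGD with arbitrary step sizes in an interval $[\underline\eta,\bar\eta]\subset(0,\lambda_1/\alpha]$ for which \eqref{step2} holds.
\end{remark}

\section{Polyhedral Hessian-Riemannian metric}\label{sec:P}

In this section $h$ is of class (P), so that $G=\sum_iU_i^{-p}a_ia_i^\top$. The recursion \eqref{rec}, the descent inequality and the claims to be proved are invariant under $(L,\eta_k)\mapsto(L/\Lambda,\Lambda\eta_k)$. We may thus assume
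\[
\Lambda=1,\qquad\eta_k\le\gamma\le1 .
\]
The letter $C$ denotes constants that depend only on $(U_i)$, $p$ and $Q$, and not on $\gamma$. For example, $w_0\le\operatorname{diam}Q\le C$. Constants $C'$ may depend on everything except the iteration index.

\subsection{Feasibility and a one-step estimate}
For $\theta\in\inte\Theta$ and $g\in\R^n$, define the multiplier estimates
\[
s_i(\theta,g)=U_i(\theta)^{-p}a_i^\top G(\theta)^{-1}g,\qquad i\in[m].
\]
They are linear in $g$ and satisfy $\sum_is_i(\theta,g)a_i=g$. The next lemma is classical. Part (b) goes back to Dikin; see \cite{St,BT}.

\begin{lemma}\label{mult}
{\rm(a)} If $g=\sum_iy_ia_i$, then $\sum_iU_i(\theta)^ps_i(\theta,g)^2=\|g\|^2_{G(\theta)^{-1}}\le\sum_iU_i(\theta)^py_i^2$.

{\rm(b)} $|s_i(\theta,g)|\le C\|g\|$ for all $i$ and all $\theta\in\inte\Theta$.
\end{lemma}

\begin{proof}
(a) We have $g^\top G^{-1}g=\sum_iU_i^py_is_i$. Taking $y=s$ gives the equality, and the Cauchy--Schwarz inequality gives the rest.

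(b) Let $A$ have rows $a_i^\top$, and let $W=\operatorname{diag}(U_i^{-p})$. By Cramer's rule and the Cauchy--Binet formula, $(A^\top WA)^{-1}A^\top Wy$ is a convex combination of the vectors $A_J^{-1}y_J$, where $A_J$ runs over the invertible $n\times n$ row submatrices of $A$. The weights are proportional to $\det(A_J)^2\prod_{i\in J}W_{ii}$. So this linear map has norm at most $\max_J\|A_J^{-1}\|$. Its transpose sends $g$ to $s(\theta,g)$.
\end{proof}

Write $u_{i,k}=U_i(\theta_k)$ and $s_{i,k}=s_i(\theta_k,g_k)$. Then \eqref{rec} gives $u_{i,k+1}=u_{i,k}-\eta_ku_{i,k}^ps_{i,k}$. If $\theta_k\in\Omega\cap\inte\Theta$, then $\eta_ku_{i,k}^{p-1}|s_{i,k}|\le C\gamma$. For small $\gamma$ we obtain
\begin{equation}\label{half}
u_{i,k+1}\ge\tfrac12u_{i,k}>0 .
\end{equation}
This proves feasibility in class (P).

If $p<2$, then $K$ extends continuously to $0$, and $D_h(\xi,\theta)$ is finite for every $\xi\in\Theta$.

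\begin{lemma}\label{onestep}
Let $\xi\in Q$, with $\xi\in\inte\Theta$ if $p\ge2$. Then
\begin{equation}\label{ident}
D_h(\xi,\theta_k)+E_k(\xi)=D_h(\xi,\theta_0)+\sum_{j<k}\rho_j(\xi),
\end{equation}
where
\begin{equation}\label{rho}
\rho_j(\xi)\le p2^p\eta_j^2\sum_iU_i(\xi)u_{i,j}^{p-1}s_{i,j}^2,\qquad
\sum_{j<k}\rho_j(\xi)\ge-C .
\end{equation}
\end{lemma}

\begin{proof}
We have $D_h(\xi,\theta)=\sum_id(U_i(\xi),U_i(\theta))$ with $d(x,u)=K(x)-K(u)-K'(u)(x-u)$, and
\[
\partial_ud=u^{-p}(u-x),\qquad\partial_u^2d=pxu^{-p-1}-(p-1)u^{-p}.
\]
Expand $D_h(\xi,\theta_{j+1})$ around $u=u_{i,j}$. The first order term is
\[
-\eta_j\sum_is_{i,j}\big(u_{i,j}-U_i(\xi)\big)=-\eta_jg_j^\top(\theta_j-\xi).
\]
Let $\rho_j(\xi)$ be the remainder. The intermediate points are at least $u_{i,j}/2$ by \eqref{half}. The positive term of $\partial_u^2d$ then gives the upper bound. The negative term and Lemma \ref{mult}(a) give $\rho_j(\xi)\ge-C\eta_j^2\|g_j\|^2_{G_j^{-1}}$. By \eqref{desc}, $\sum_j\eta_j^2\|g_j\|^2_{G_j^{-1}}\le2w_0\le C$.
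\end{proof}

\subsection{Kernels with $1\le p<2$}
Descent controls $\sum_iu_{i,j}^ps_{i,j}^2$. The remainder in \eqref{rho} carries the extra factors $U_i(\xi)/u_{i,j}$, which can be arbitrarily large. We handle it in two steps. First, a large multiplier estimate is traced to a vertex of high cost on a face close to the iterate. Second, we use the lower bound in \eqref{rho} to show that each vertex can play this role only for a limited time.

\begin{lemma}\label{face}
There is $\tau_0\in(0,1)$, depending only on $(U_i)$ and $Q$, with the following property. Let $\theta\in Q\cap\inte\Theta$ and $0<\tau\le\tau_0$. Let $f$ be affine and nonnegative on $Q$, with gradient $\bar g$ and $\|\bar g\|\le1$. Then there is a vertex $z$ of $Q$ such that, for all $i\in[m]$,
\begin{gather}
U_i(z)>0\quad\Longrightarrow\quad U_i(\theta)\ge\tau,\label{f1}\\
s_i(\theta,\bar g)^2\le Cf(z)^2+C\big(\tau/U_i(\theta)\big)^p.\label{f2}
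\end{gather}
\end{lemma}

\begin{proof}
Let $V$ be the vertex set of $Q$, and let $\beta$ be the least positive number among $U_i(z)$, $i\in[m]$, $z\in V$. Choose $\tau_0<\min\{1,\beta/|V|\}$. Put
\[
Z=\{i:U_i(\theta)<\tau\},\qquad F=\{\xi\in Q:U_i(\xi)=0\text{ for }i\in Z\},
\]
and write $\theta=\sum_{z\in V}\pi_zz$ as a convex combination. A vertex $z\notin F$ has $U_i(z)\ge\beta$ for some $i\in Z$, so $\pi_z\le\tau/\beta$. These weights sum to less than $1$, hence $F$ is a nonempty face of $Q$. Let $\bar Z$ be the set of all $i$ for which $U_i$ vanishes on $F$. Then
\begin{equation}\label{small}
U_i(\theta)=\sum_{z\in V\setminus F}\pi_zU_i(z)\le C\tau\qquad(i\in\bar Z).
\end{equation}

The face of $\Theta$ defined by $Z$ contains a vertex of $\Theta$, so it meets the interior of the cube. It therefore has the same affine hull as $F$, and the direction space of $F$ is $X=\{a_i:i\in\bar Z\}^\perp$. Split $\bar g=g'+g''$ with $g'\in X$ and $g''\in X^\perp$. There are finitely many faces. So $g''=\sum_{i\in\bar Z}y_ia_i$ with $|y_i|\le C$, and $F$ contains a ball of radius $1/C$ in its affine hull.

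Let $z$ be a vertex of $F$ at which $f$ is largest. It satisfies \eqref{f1}, and
\[
\|g'\|\le C\big(\max_Ff-\min_Ff\big)\le Cf(z).
\]
Lemma \ref{mult}(b) gives $|s_i(\theta,g')|\le Cf(z)$. Lemma \ref{mult}(a) and \eqref{small} give $U_i(\theta)^ps_i(\theta,g'')^2\le C\tau^p$. Linearity yields \eqref{f2}.
\end{proof}

The next proposition does not require $L$ to be convex.

\begin{proposition}\label{key}
Let $1\le p<2$, and let $\gamma$ be small enough, depending only on $(U_i)$, $p$ and $Q$. Let $\xi\in Q$ and $\|\bar g\|\le1$ be such that $f(\theta)=\bar g^\top(\theta-\xi)$ is nonnegative on $Q$. Suppose that, for some $\omega\ge0$,
\begin{equation}\label{hyp}
R_k:=\sum_{j<k}\eta_j\|g_j-\bar g\|^2\le E_k(\xi)+\omega\qquad\text{for all }k .
\end{equation}
Then, for all $k$,
\[
\max\{D_h(\xi,\theta_k),E_k(\xi)\}\le\max\{1,\,2D_h(\xi,\theta_0)+2\omega\}.
\]
\end{proposition}

\begin{proof}
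Write $D_j=D_h(\xi,\theta_j)$, $E_j=E_j(\xi)$, $x_i=U_i(\xi)$ and $\sigma_{i,j}=s_i(\theta_j,\bar g)$. Fix $k$ and set
\[
N=\max_{j\le k}\max\{1,D_j,E_j,R_j\}.
\]
The main task is to show that
\begin{equation}\label{claim}
x_i\sum_{j<k}\eta_j\sigma_{i,j}^2\le CN\qquad(i\in[m]).
\end{equation}

\emph{Step 1: choice of thresholds.}
Let $\kappa=-K'$, that is, $\kappa(u)=\ln(1/u)$ for $p=1$ and $\kappa(u)=u^{1-p}/(p-1)$ for $p>1$. It is decreasing and tends to $+\infty$ at $0$. Since $d(x,u)=K(x)+\frac{u^{2-p}}{2-p}+x\kappa(u)$, we have
\begin{equation}\label{Dk}
\Big|D_h(z,\theta_j)-\sum_iU_i(z)\kappa(u_{i,j})\Big|\le C\quad(z\in Q),\qquad\kappa(u_{i,j})\ge-C .
\end{equation}
Fix $i$ with $x_i>0$. By \eqref{Dk}, $x_i\kappa(u_{i,j})\le CN$ for $j\le k$. As $x_i\le C$, we can choose a constant $C_1$ of the same type as $C$ so that $M=C_1N/x_i$ satisfies
\[
\kappa(u_{i,j})\le M\quad(j\le k),\qquad M\ge\max\{N,\kappa(\tau_0)\}.
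\]
It suffices to prove $\sum_{j<k}\eta_j\sigma_{i,j}^2\le CM$. By Lemma \ref{mult}(b), the indices with $t_j<M$ contribute at most $C(M+1)$. Let $J=\{j<k:t_j\ge M\}$. For $j\in J$, define $\tau_j\in(0,\tau_0]$ by
\[
\kappa(\tau_j)=\sqrt{Mt_j}.
\]
Let $z_j$ be the vertex that Lemma \ref{face} provides for $\theta_j$, $\tau_j$ and $f$. Then
\begin{equation}\label{split}
\sigma_{i,j}^2\le Cf(z_j)^2+C(\tau_j/u_{i,j})^p\qquad(j\in J).
\end{equation}

\emph{Step 2: the second term in \eqref{split}.}
For $p=1$, since $t_j\ge M\ge1$,
\[
\tau_j/u_{i,j}\le e^{M-\sqrt{Mt_j}}\le e^{1-\sqrt{t_j/M}}.
\]
For $p>1$, we have $(\tau_j/u_{i,j})^{p-1}=\kappa(u_{i,j})/\kappa(\tau_j)\le\sqrt{M/t_j}$. Thus $(\tau_j/u_{i,j})^p\le\varphi(t_j/M)$, with $\varphi(x)=e^{1-\sqrt x}$ or $\varphi(x)=x^{-p/(2p-2)}$, respectively. In both cases $\varphi$ decreases from $\varphi(1)=1$. It is integrable on $[1,\infty)$ because $p<2$. Comparing the sum with an integral, and using $\eta_j\le1$, we get
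\[
\sum_{j\in J}\eta_j\varphi(t_j/M)\le1+M\int_1^\infty\varphi(x)\,dx\le CM .
\]

\emph{Step 3: the first term in \eqref{split}.}
Let $j\in J$ and $z=z_j$. By \eqref{f1} and \eqref{Dk},
\[
D_h(z,\theta_j)\le C+C\kappa(\tau_j)\le C\sqrt{Mt_j}.
\]
On the other hand, Lemma \ref{onestep} and $D_h(z,\theta_0)\ge0$ give
\begin{align*}
D_h(z,\theta_j)\ge-E_j(z)-C
&=t_jf(z)+\sum_{j'<j}\eta_{j'}(g_{j'}-\bar g)^\top(z-\xi)-E_j-C\\
&\ge t_jf(z)-C\sqrt{t_jR_j}-E_j-C .
\end{align*}
Each of $1$, $E_j$, $R_j$ is at most $M$, and $M\le t_j$. Comparing the two bounds gives $0\le t_jf(z_j)\le C\sqrt{Mt_j}$, that is,
\[
t_jf(z_j)^2\le CM\qquad(j\in J).
\]
Given a vertex $z$ that occurs among the $z_j$, let $\bar\jmath$ be the last index at which it occurs. Then
\[
\sum_{j\in J:\,z_j=z}\eta_jf(z)^2\le t_{\bar\jmath+1}f(z)^2\le2t_{\bar\jmath}f(z)^2\le CM .
\]
Summing over the vertices of $Q$ completes the proof of \eqref{claim}.

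\emph{Step 4: conclusion.}
By Lemma \ref{mult}(b), $s_{i,j}^2\le2\sigma_{i,j}^2+C\|g_j-\bar g\|^2$. So Lemma \ref{onestep}, \eqref{claim} and $R_k\le N$ give
\[
D_j+E_j\le D_0+C\gamma N\le D_0+\tfrac12N\qquad(j\le k)
\]
for small $\gamma$. By \eqref{hyp}, $E_j+\omega\ge R_j\ge0$. Hence each of $D_j$, $E_j$, $R_j$ is at most $D_j+E_j+\omega$. Therefore $N\le\max\{1,D_0+\omega+N/2\}$, which gives $N\le\max\{1,2D_0+2\omega\}$.
\end{proof}

\begin{proof}[Proof of \eqref{rateP}]
Take $\xi=\theta^*$ and $\bar g=\nabla L(\theta^*)$. Optimality gives $f\ge0$ on $\Theta$. We have $g_j-\bar g=H_j(\theta_j-\theta^*)$, where $H_j$ is an average of Hessians of $L$, so $0\preceq H_j\preceq I$. Hence
\begin{equation}\label{coco}
\|g_j-\bar g\|^2+f(\theta_j)\le(g_j-\bar g)^\top(\theta_j-\theta^*)+f(\theta_j)=g_j^\top(\theta_j-\theta^*).
\end{equation}
Thus \eqref{hyp} holds with $\omega=0$. Proposition \ref{key} and \eqref{E1} give \eqref{rateP}.
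\end{proof}

\begin{proof}[Proof of stationarity for $p<2$]
Let $\theta_k\to\bar\theta$ and $\bar g=\nabla L(\bar\theta)$, and let $\xi$ minimize $\theta\mapsto\bar g^\top\theta$ over $Q$. Suppose $\bar g^\top(\bar\theta-\xi)>0$. Then $E_k(\xi)$ grows linearly in $t_k$ by \eqref{E2}, while $R_k=o(t_k)$. So \eqref{hyp} holds for some $\omega$, and Proposition \ref{key} shows that $E_k(\xi)$ is bounded above. This is a contradiction. Hence $\bar\theta$ minimizes $\bar g^\top\theta$ over $Q$. As $\bar\theta\in\Omega$ is interior to the cube, it also minimizes $\bar g^\top\theta$ over $\Theta$.
\end{proof}

\begin{remark}[The simplex]\label{simplex}
For the entropy on the unit simplex and convex $L$, the constants do not depend on the dimension. Let $e_i$ be the vertices. Then $s_i(\theta,g)=g^\top(e_i-\theta)$, so $|s_i(\theta,g)|\le\sqrt2\|g\|$. If $U_i(\theta^*)>0$, then $f(e_i)=0$, so $\sigma_{i,j}=-f(\theta_j)$ with $0\le f(\theta_j)\le\sqrt2$. For such $i$, \eqref{coco} gives $s_{i,j}^2\le4g_j^\top(\theta_j-\theta^*)$, and therefore $\rho_j(\theta^*)\le8\eta_j^2g_j^\top(\theta_j-\theta^*)$. Thus $\gamma=1/16$ yields \eqref{half} and $w_k\le2D_h(\theta^*,\theta_0)/t_k$. Starting from the barycenter, this is at most $2\ln m/t_k$.
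\end{remark}

\begin{remark}[D-optimal design]
The objective $-\ln\det A(\theta)$ of \cite[Section 6.1.3]{LNTY}, with $A$ linear in $\theta$, is not smooth on the whole simplex. Replace it by $\operatorname{tr}\psi(A(\theta))$, where $\psi$ is smooth, convex and decreasing on $\R$ and equals $-\ln$ on $[\epsilon,\infty)$. The eigenvalues of $A(\theta)$ are bounded above. So for small $\epsilon$, the two objectives have the same set $\Omega$ and agree near it. Theorem \ref{main} applies to the modified objective, and its iterates are those of the original one.
\end{remark}

\section{Self-concordant metric}\label{sec:B}

In this section $h$ is of class (B). We use the following facts from \cite[Theorems 4.1.5--4.1.7 and 4.2.4]{Nes}. Let $\theta\in\inte\Theta$, $y\in\R^n$ and $\delta=\|y-\theta\|_{G(\theta)}$.
\begin{itemize}[leftmargin=3em]
\item[(S1)] If $\delta<1$, then $y\in\inte\Theta$ and $(1-\delta)^2G(\theta)\preceq G(y)\preceq(1-\delta)^{-2}G(\theta)$.
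\item[(S2)] If $y\in\inte\Theta$, then $(\nabla h(y)-\nabla h(\theta))^\top(y-\theta)\ge\delta^2/(1+\delta)$.
\item[(S3)] If $y\in\Theta$, then $\nabla h(\theta)^\top(y-\theta)\le\nu$.
\item[(S4)] If $y\in\inte\Theta$, then $h(\theta)-h(y)\le\nu\ln\big(1+\nu^{-1}\nabla h(\theta)^\top(\theta-y)\big)$.
\end{itemize}

\subsection{Feasibility}
Let $\theta_k\in\Omega\cap\inte\Theta$ with $g_k\ne0$. By (S1), the point $\theta_k-\frac12G_k^{-1}g_k/\|g_k\|_{G_k^{-1}}$ is feasible. Evaluating $L$ there gives
\[
L^*\le L(\theta_k)-\frac12\|g_k\|_{G_k^{-1}}+\frac{\alpha}{8\lambda_1}.
\]
By \eqref{step} and \eqref{step2},
\[
\delta_k:=\|\theta_{k+1}-\theta_k\|_{G_k}=\eta_k\|g_k\|_{G_k^{-1}}\le2\bar\eta w_0+\frac{\bar\eta\alpha}{4\lambda_1}\le\frac12 .
\]
This bound is trivial if $g_k=0$. Hence $\theta_{k+1}\in\inte\Theta$ by (S1). From \eqref{desc} we also get
\begin{equation}\label{sumdelta}
\sum_{k\ge0}2\delta_k^2\le4\bar\eta w_0\le\frac12 .
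\end{equation}

\subsection{A potential that is finite on the boundary}
Here $D_h(\xi,\theta)=\infty$ for $\xi\in\partial\Theta$. We work instead with
\[
\Psi_k(\xi)=5\nu+\nabla h(\theta_k)^\top(\theta_k-\xi),\qquad
H_k=\max_{j\le k}\big(h(\theta_j)-h(\theta_0)\big).
\]
By (S3), $\Psi_k(\xi)>0$ for $\xi\in\Theta$. The next proof shows that $\Psi_k$ bounds its own discretization error.

\begin{lemma}\label{pot}
Let $\xi\in\Theta$ and $\omega\ge0$, and suppose that $E_j(\xi)\ge-\omega$ for $j\le k$. Then
\[
\max_{j\le k}\Psi_j(\xi)\le2\big(\Psi_0(\xi)+H_k+\omega\big),\qquad
E_k(\xi)\le2\big(\Psi_0(\xi)+H_k\big)+\omega .
\]
\end{lemma}

\begin{proof}
We omit the argument $\xi$. Let $y=(\theta_j+\xi)/2$. By (S3), $\nabla h(y)^\top(y-\theta_j)=\nabla h(y)^\top(\xi-y)\le\nu$. Since $\delta^2/(1+\delta)\ge\delta-1$, (S2) gives
\[
\tfrac12\|\theta_j-\xi\|_{G_j}-1\le\nu+\tfrac12\nabla h(\theta_j)^\top(\theta_j-\xi).
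\]
As $\nu\ge1$, it follows that
\begin{equation}\label{norm}
\|\theta_j-\xi\|_{G_j}+1\le\Psi_j .
\end{equation}
Let $d=\theta_{j+1}-\theta_j$, and write $\nabla h(\theta_{j+1})-\nabla h(\theta_j)=G_jd+\zeta_j=-\eta_jg_j+\zeta_j$. By (S1) and $\delta_j\le1/2$,
\begin{gather*}
\|\zeta_j\|_{G_j^{-1}}\le\delta_j\int_0^1\big((1-t\delta_j)^{-2}-1\big)\,dt=\frac{\delta_j^2}{1-\delta_j}\le2\delta_j^2,\\
D_h(\theta_j,\theta_{j+1})=\int_0^1t\,\|d\|^2_{G(\theta_j+td)}\,dt\le2\delta_j^2 .
\end{gather*}
With \eqref{norm} we obtain
\begin{align*}
\Psi_{j+1}-\Psi_j-h(\theta_{j+1})+h(\theta_j)
&=(\zeta_j-\eta_jg_j)^\top(\theta_j-\xi)+D_h(\theta_j,\theta_{j+1})\\
&\le-\eta_jg_j^\top(\theta_j-\xi)+2\delta_j^2\Psi_j .
\end{align*}
Summing and using \eqref{sumdelta} gives
\[
\Psi_j+E_j\le\Psi_0+H_k+\tfrac12\max_{j'\le k}\Psi_{j'}\qquad(j\le k).
\]
Using $E_j\ge-\omega$ and maximizing over $j$ proves the first bound. The case $j=k$ then proves the second.
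\end{proof}

\begin{proof}[Proof of \eqref{rateB} and of stationarity in class {\rm(B)}]
We first bound $H_k$. Since $\Omega$ is compact, there is $\omega_0\ge0$ with $g_j^\top(\theta_j-\theta_0)\ge-\omega_0$ for all $j$. For convex $L$ we may take $\omega_0=w_0$. Let $x=\max_{j\le k}\Psi_j(\theta_0)/\nu$. By (S4), $H_k\le\nu\ln x$. Lemma \ref{pot} with $\xi=\theta_0$ and $\omega=\omega_0t_k$ gives
\[
x\le10+2\ln x+2\omega_0t_k/\nu .
\]
Since $2\ln x\le x/2+1$, we conclude that
\begin{equation}\label{Hk}
H_k\le\nu\ln\big(22+4\omega_0t_k/\nu\big).
\end{equation}

If $L$ is convex, then $4\omega_0t_k\le4w_0\bar\eta k\le k$. Lemma \ref{pot} with $\xi=\theta^*$ and $\omega=0$, together with \eqref{E1} and \eqref{Hk}, gives \eqref{rateB}.

For general $L$, suppose that $\theta_k\to\bar\theta$ and $\nabla L(\bar\theta)^\top(\bar\theta-\xi)>0$ for some $\xi\in\Theta$. By \eqref{E2}, $E_k(\xi)$ is bounded below and grows linearly. But Lemma \ref{pot} and \eqref{Hk} give $E_k(\xi)=O(\ln k)$, a contradiction.
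\end{proof}

\section{Examples}\label{sec:ex}

The examples in this section show that the exponents and the logarithm in Theorem \ref{main} are attained, and that the constraints in class (P) cannot in general be replaced by concave ones.

\subsection{Power objectives}

\begin{proposition}
Let $\Theta=[0,1]$, $U_1=\theta$, $U_2=1-\theta$ and $L(\theta)=\theta^q$, where $q=1$ or $q\ge2$. Let $p\ge1$ and $p+q>2$. Under the conditions of Theorem \ref{main} for class {\rm(P)},
\[
\liminf_{k\to\infty}k^{q/(p+q-2)}w_k>0 .
\]
\end{proposition}

\begin{proof}
Let $\beta=p+q-2$. Since $G(\theta)^{-1}\le\theta^p$, we have $0\le\theta_k-\theta_{k+1}\le q\bar\eta\theta_k^{\beta+1}$. By \eqref{half},
\[
\theta_{k+1}^{-\beta}-\theta_k^{-\beta}\le\beta\theta_{k+1}^{-\beta-1}(\theta_k-\theta_{k+1})\le\beta2^{\beta+1}q\bar\eta .
\]
Hence $\theta_k^{-\beta}=O(k)$.
\end{proof}

So the exponent in Theorem \ref{main}(4) is sharp for these $q$. The case $q=1$ shows that (3)(ii) is sharp. Letting $q\to\infty$ shows that no exponent larger than $1$ is possible in (3)(i).

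\subsection{The logarithmic factor}
For a fixed objective on a polyhedron, (3)(ii) removes the logarithm asymptotically. It cannot be removed from a bound that is uniform in $L$, as \eqref{rateB} is. The corresponding fact for mirror descent is due to \cite{DMT}.

\begin{proposition}
Let $\Theta=[0,1]^2$ with the logarithmic barrier, $\theta_0=(\frac12,\frac12)$, $c=r_0=1$ and $0<\eta\le\frac12$. Given $k\ge1$, put
\[
L(x,y)=\frac{y^2}{2-x}+\epsilon(1-x),\qquad\epsilon=\frac{\ln(1+2\eta k)}{32\eta k}.
\]
Then the hypotheses of Theorem \ref{main}{\rm(3)(iii)} hold with $\alpha=\nu=4$ and $\nabla h(\theta_0)=0$, and
\[
w_k\ge\frac{\ln(1+2\eta k)}{64\eta k}.
\]
\end{proposition}

\begin{proof}
On $\Theta$, the Hessian of $L$ is positive semidefinite with trace at most $4$. We have $L^*=0$, $\epsilon\le1/16$, $w_0<1/4$ and $\bar\eta=\eta$. The metric is $G=\operatorname{diag}(\phi'(x),\phi'(y))$ with $\phi(s)=\frac1{1-s}-\frac1s$, so we may take $\lambda_1=8$. Thus \eqref{step} and \eqref{step2} hold for class (B).

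Write $\theta_j=(x_j,y_j)$. In the open square, $0<\partial_yL\le2y$ and $1/\phi'(y)\le y^2$. Hence $y_j\ge y_{j+1}\ge y_j(1-2\eta_jy_j^2)$. Since $(1-s)^{-2}\le1+4s$ on $[0,\frac14]$, we get $y_j^{-2}\le4+8t_j$. Therefore
\[
\partial_xL(\theta_j)\ge\frac{y_j^2}{4}-\epsilon\ge\frac1{16(1+2t_j)}-\epsilon .
\]
Let $\tilde\phi$ equal $\phi$ on $(0,\frac12]$ and $8(s-\frac12)$ for $s\ge\frac12$. It is increasing, concave and $C^1$. If $j\le k$ and $x_0,\dots,x_{j-1}\le\frac12$, concavity gives
\[
\tilde\phi(x_j)\le-\sum_{j'<j}\eta_{j'}\partial_xL(\theta_{j'})\le\epsilon t_j-\frac{\ln(1+2t_j)}{32}\le0 .
\]
The last step uses $t_j\le\eta k$ and the fact that $\ln(1+2t)/t$ is decreasing. By induction $x_k\le\frac12$, and so $w_k\ge\epsilon/2$.
\end{proof}

\subsection{The entropy kernel on a disc}
Up to translation, the following metric is the one used in \cite[Section 6.1.1]{LNTY}. For this metric, a small base step size does not guarantee feasibility for all time.

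\begin{proposition}\label{disc}
Let $\Theta$ be the unit disc, $U=1-\|\theta\|^2$, $h=U\ln U-U$ and $L(x,y)=-x$. Let $\theta_0\in\inte\Theta$ have positive coordinates. If \eqref{step} holds and $\bar\eta\le\|\theta_0\|\ln(1/U(\theta_0))$, then AEPG leaves $\inte\Theta$ after finitely many steps.
\end{proposition}

\begin{proof}
Here $G=4\theta\theta^\top/U+2\ln(1/U)I$. A lower bound $\lambda_1>0$ exists because $0\notin\Omega$. Suppose that all iterates are interior. Then $\eta_k\ge\underline\eta>0$ by Lemma \ref{energy}.

Let $(\varrho_k,\vartheta_k)$ be the polar coordinates of $\theta_k$, and put $u_k=U(\theta_k)$ and $\Gamma_k=\ln(1/u_k)$. If $0<\vartheta_k<\pi/2$, the outward and clockwise components of the step are
\[
A_k=\frac{\eta_k\cos\vartheta_k}{4\varrho_k^2/u_k+2\Gamma_k}\ge\frac{\eta_ku_k\cos\vartheta_k}{5},\qquad
B_k=\frac{\eta_k\sin\vartheta_k}{2\Gamma_k}.
\]
They determine the next iterate through
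\[
u_{k+1}=u_k-2\varrho_kA_k-A_k^2-B_k^2,\qquad
\vartheta_{k+1}=\vartheta_k-\arctan\frac{B_k}{\varrho_k+A_k}.
\]
By induction, $\varrho_k$ increases and
\[
\vartheta_k\ge\vartheta_{k+1}\ge\Big(1-\frac{\Gamma_0}{2\Gamma_k}\Big)\vartheta_k>0 .
\]
Hence $u_{k+1}\le(1-\beta)u_k$ with $\beta=\frac25\varrho_0\underline\eta\cos\vartheta_0$, and $\Gamma_k\ge\Gamma_0+\beta k$. The last display then bounds $\vartheta_k$ below by a constant times a negative power of $k+1$. But $u_{k+1}>0$ forces $B_k^2<u_k$, so $\underline\eta^2\sin^2\vartheta_k<4\Gamma_k^2e^{-\Gamma_k}$. The right side decays exponentially in $k$, a contradiction.
\end{proof}

\section{Discussion}\label{sec:dis}

For the metrics studied here, AEPG needs neither the upper bound in \eqref{ell} nor a feasibility assumption. On convex problems its explicit step attains the same order of convergence as mirror descent, including at degenerate boundary minimizers. The results also bear on the choice of metric. On polyhedra, the entropy gives the best exponents among the power kernels considered. On curved domains it can lose feasibility, while a self-concordant barrier does not.

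Some questions remain open. Our constant $\gamma$ depends on the vertices and faces of the polytope and may be very small in high dimension. We have a dimension-free value only in the setting of Remark \ref{simplex}. For nonconvex objectives we prove that a limit is stationary, but not that a limit exists. Finally, the proofs use the Hessian structure of $G$, so they do not apply to general natural gradients such as the Wasserstein gradient.

\appendix

\section{Technical proofs}\label{app}

We complete the proof of Theorem \ref{main} in class (P), with the conventions of Section \ref{sec:P}. We use the following standard argument. Let $L$ be convex, and suppose that for some $\beta\in[0,1]$ and all large $k$ there is $\xi_k\in S$ with
\begin{equation}\label{eb}
\|\theta_k-\xi_k\|_{G_k}^2\le C'w_k^{1-\beta}.
\end{equation}
We may assume $w_k>0$ for all $k$. Since $w_k\le\|g_k\|_{G_k^{-1}}\|\theta_k-\xi_k\|_{G_k}$, \eqref{desc} gives $w_{k+1}\le w_k-w_k^{1+\beta}/C'$. For $\beta=0$ this is geometric decay. For $\beta>0$, convexity of $w\mapsto w^{-\beta}$ gives $w_{k+1}^{-\beta}\ge w_k^{-\beta}+\beta/C'$, so $w_k=O(k^{-1/\beta})$.

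\subsection{Proof of the remaining claims in (3)(i)}
The proof of \eqref{rateP} shows that $E_k(\theta^*)$ and $D_h(\theta^*,\theta_k)$ are bounded for every $\theta^*\in S$. By \eqref{E1}, $\sum_kw_k<\infty$. As $w_k$ is nonincreasing, $w_k=o(1/k)$.

Let $\mathcal I$ be the set of $i$ for which $U_i$ does not vanish identically on $S$. For $i\in\mathcal I$, apply \eqref{Dk} at a minimizer where $U_i>0$. It shows that $\kappa(u_{i,k})$ is bounded above, so
\begin{equation}\label{lower}
u_{i,k}\ge1/C'\qquad(i\in\mathcal I,\ k\ge0).
\end{equation}
Let $\xi$ be a limit point of $(\theta_k)$. It lies in $S$. By \eqref{rho}, \eqref{lower} and Lemma \ref{mult}(a), $\rho_k(\xi)\le C'\eta_k^2\|g_k\|^2_{G_k^{-1}}$, and this bound is summable. Also $g_k^\top(\theta_k-\xi)\ge0$. By \eqref{ident}, the nonnegative sequence $D_h(\xi,\theta_k)$ has summable positive increments, so it converges.

For $p<2$ and fixed $x\ge0$, we have $d(x,u)\to0$ if and only if $u\to x$. Thus $D_h(\xi,\theta_k)$ tends to $0$ along a subsequence, and hence along the whole sequence. It follows that $u_{i,k}\to U_i(\xi)$ for every $i$, that is, $\theta_k\to\xi$. \qed

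\subsection{Proof of (4)}
Let $\xi_k$ be the point of $S$ nearest to $\theta_k$. For $i\notin\mathcal I$ we have $u_{i,k}=a_i^\top(\theta_k-\xi_k)$. By \eqref{lower},
\begin{equation}\label{loc}
\|\theta_k-\xi_k\|_{G_k}^2\le C'\|\theta_k-\xi_k\|^2+\sum_{i\notin\mathcal I}u_{i,k}^{2-p}.
\end{equation}
The right side is at most $C'\|\theta_k-\xi_k\|^{2-p}\le C'w_k^{(2-p)/q}$. This is \eqref{eb} with $\beta=(p+q-2)/q$, and it proves the first two claims.

Under strict complementarity, convexity gives
\[
\sum_{i:U_i(\theta^*)=0}y_iU_i(\theta_k)=\nabla L(\theta^*)^\top(\theta_k-\theta^*)\le w_k .
\]
Every $i\notin\mathcal I$ occurs in this sum, so $\sum_{i\notin\mathcal I}u_{i,k}\le C'w_k$. For $p=1$ and $q=2$, \eqref{loc} then gives \eqref{eb} with $\beta=0$. \qed

\subsection{Proof of stationarity and of (3)(ii) for $p\ge2$}
First let $p=2$. For small $\gamma$ we have $\bar\eta w_0\le1/8$, so Section \ref{sec:B} applies. It gives stationarity, and $w_k\to0$ for convex $L$. For $\xi\in S$, let $O_\xi$ be the open set on which $U_i>U_i(\xi)/2$ for all $i$ with $U_i(\xi)>0$. These sets cover $S$. Since $\Omega$ is compact and $w_k\to0$, each $\theta_k$ with $k$ large lies in some $O_{\xi_k}$. Then
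\[
\|\theta_k-\xi_k\|_{G_k}^2=\sum_i\big(1-U_i(\xi_k)/u_{i,k}\big)^2\le m .
\]
This is \eqref{eb} with $\beta=1$, so $w_k=O(1/k)$.

Now let $p>2$ and $\xi\in Q\cap\inte\Theta$. For any $\epsilon>0$, considering $u_{i,j}\le\epsilon$ and $u_{i,j}>\epsilon$ separately gives $u_{i,j}^{p-1}s_{i,j}^2\le C\epsilon^{p-1}+u_{i,j}^ps_{i,j}^2/\epsilon$. By \eqref{rho} and \eqref{desc},
\begin{equation}\label{young}
\rho_j(\xi)\le C\epsilon^{p-1}+C(w_j-w_{j+1})/\epsilon .
\end{equation}
For fixed $\epsilon$, \eqref{ident} gives $\limsup_kE_k(\xi)/t_k\le C\epsilon^{p-1}/\underline\eta$. Letting $\epsilon\to0$ and using \eqref{E2}, we see that a limit $\bar\theta$ satisfies $\nabla L(\bar\theta)^\top(\xi-\bar\theta)\ge0$. This extends to $\xi\in Q$ by density, and to $\xi\in\Theta$ because $\bar\theta$ is interior to the cube.

Finally, let $L$ be convex. Use \eqref{young} with $\epsilon=A/(j+1)$ and $A=2C/\underline\eta$, where $C$ is the constant in \eqref{young}. Since $\sum_j(j+1)^{1-p}<\infty$ and $\sum_{j<k}(j+1)(w_j-w_{j+1})\le\sum_{j<k}w_j$, we get
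\[
\sum_{j<k}\rho_j(\xi)\le C'+\frac12\sum_{j<k}\eta_jw_j ,
\]
with $C'$ independent of $\xi$. By \eqref{E1} and \eqref{ident},
\[
\tfrac12t_kw_k\le D_h(\xi,\theta_0)+t_k\big(L(\xi)-L^*\big)+C' .
\]
Take $\xi=(1-\delta)\theta^*+\delta\theta_0$ with $\delta=k^{-1/(p-1)}$. Then $U_i(\xi)\ge\delta U_i(\theta_0)$, so $D_h(\xi,\theta_0)\le C'\delta^{2-p}$. Also $L(\xi)-L^*\le\delta w_0$. Dividing by $t_k\ge\underline\eta k$ gives $w_k=O(k^{-1/(p-1)})$. \qed

\end{document}
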